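# Saturation of Data Sharpening at Inflection Points of an Unknown Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far repeated data sharpening can improve the local linear estimator when the predictor lies on an unknown closed $d$-dimensional manifold in $\mathbb R^p$. The kernel is nonnegative, radial and compactly supported, there is one nonrandom bandwidth $h$, and the number of steps is arbitrary but fixed. For a generic smooth embedding with an inflection point, and a generic smooth regression function, the maximal bias has exact order $h^j$ whatever the number of steps, and the integrated risk is at least of order $n^{-(2j+c)/(2j+c+d)}$. Here $j$ and $c$ are explicit functions of $(d,p)$. This rate is attained after finitely many steps, and after one step if $d\le3$. Inflection points occur for an open set of embeddings exactly when $|p+1-\binom{d+\ell}{d}|<d$ for some $\ell\ge2$, and topology can force them. We also construct a smooth sphere on which no fixed number of steps improves on the rate $n^{-4/(d+4)}(\log n)^{-2}$.

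**Keywords** Data Sharpening, Lower Bound, Nonparametric Regression, Manifold, Inflection Point

## 1 Introduction

Data sharpening [5] corrects a kernel regression estimator by smoothing its residuals and adding the result back. One correction is Tukey's twicing [16], and repeated correction is $L_2$-boosting [3]. For the Nadaraya–Watson estimator in the interior of an interval, [13] proved that every step gains two orders of bias. A fixed number of steps therefore attains the minimax rate for any given smoothness.

A second line of research concerns predictors on an unknown $d$-dimensional manifold in $\mathbb R^p$. The local linear estimator in the ambient coordinates was studied in [2], a regularized version in [1], and a version using estimated tangent planes in [4]. Kudo and Naito [9] sharpened the ambient estimator and stated a pointwise bias of order $h^4$ and a variance of order $1/(nh^d)$. This suggests an integrated risk of order $n^{-8/(d+8)}$, and better rates after further steps.

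The ambient fit, however, depends on curvature. This was observed for locally linear embedding in [15]. Pointwise expansions under nondegeneracy conditions were derived in [17], and explicit curvature terms for local linear regression in [10]. Those results concern one application of the smoother. The outcome of sharpening depends on how the bias varies across a smoothing window, and so the points at which the geometry degenerates become decisive. These are the higher order inflection points of Pohl [14] and Feldman [6].

Our purpose is to determine the limit that such points impose on any fixed number of sharpening steps, for compactly supported kernels. For generic embeddings and regression functions, we show that the bias within distance $O(h)$ of the inflection set keeps its order at every step. We obtain matching upper and lower bounds for the integrated risk. The limiting rate is $n^{-5/6}$ for a generic nonconvex plane curve, and $n^{-5/7}$ for a generic surface in $\mathbb R^5$ with an inflection point. Generic surfaces in $\mathbb R^3$ or $\mathbb R^7$ have no such limit. To our knowledge these are the first lower bounds of this kind. The use of transversality and characteristic classes to study inflection points comes from [6] and [14]; our contribution is the analysis of the estimator near them.

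Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates the rates and compares them with [9], whose bias formula needs a restriction. Section 5 concludes. The theorems are proved in Section 6 from five lemmas, which are proved in the supplementary material.

## 2 Model and Data Sharpening

We abbreviate local linear to LL and data sharpening to DS.

### 2.1 Model

We observe
$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with law $\mu$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with mean 0 and variance 1. The law $\mu$ is supported on $\mathcal X=\iota(M)$, where $M$ is a compact connected manifold without boundary, of dimension $1\le d<p$, and $\iota:M\to\mathbb R^p$ is a $C^\infty$ embedding. Unless stated otherwise, the set of embeddings has the $C^\infty$ topology.

### 2.2 Data Sharpening

For $x\in\mathcal X$ and responses $y_1,\dots,y_n$, let $\widehat Sy(x)$ be the intercept in the minimizer of
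$$\sum_{i=1}^n\{y_i-\alpha-\beta^T(X_i-x)\}^2K\Big(\frac{X_i-x}{h}\Big).$$
If there are several minimizers, take the one of least norm. Define
$$\widehat m_1=\widehat S\,\mathbf Y,\qquad \widehat m_{k+1}=\widehat m_k+\widehat S\big(Y_i-\widehat m_k(X_i)\big)_{i\le n}.$$
Thus $\widehat m_1$ is the LL estimator of [2], and $\widehat m_2$ is the DS estimator of [9]. Bias and variance are always conditional on $X_1,\dots,X_n$, and
$$MISE_k=\int E\big[\{\widehat m_k(x)-m(x)\}^2\,\big|\,X_1,\dots,X_n\big]\,\mu(dx).$$

## 3 Theory

### 3.1 Assumptions

1. The function $m$ belongs to $C^\infty(\mathcal X)$.
2. The function $v$ lies between two positive constants.
3. The law $\mu$ has a positive $C^\infty$ density on $\mathcal X$.
4. The kernel $K$ is nonnegative, radially symmetric and Lipschitz. It vanishes outside the unit ball, and $K(0)>0$.
5. The bandwidth is nonrandom, $h\to0$ and $nh^d/\log n\to\infty$. The integer $k\ge1$ does not depend on $n$.

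### 3.2 Notation

We write $U_n\lesssim_pV_n$ if, for some constant $C$, $U_n\le CV_n$ with probability tending to one. The symbols $\gtrsim_p$ and $\asymp_p$ are defined accordingly.

Let $\mathcal P_\ell$ be the polynomials on $\mathbb R^d$ of degree at most $\ell$, and $\mathcal H_\ell$ the homogeneous ones of degree $\ell$. Put $N_\ell=\dim\mathcal P_\ell=\binom{d+\ell}{d}$ and
$$j=\min\{\ell\ge2:\ N_\ell>p+1-d\},\qquad c=|p+1-N_j|+1.$$
For $\ell\ge1$ we have $N_{\ell+1}-N_\ell\ge d(d+1)/2\ge2d-1$. Hence
$$N_{j+1}\ge p+1+d,\qquad\text{and}\qquad N_{j-1}\le p+1-d\ \text{ if } j>2. \tag{1}$$
In particular, $c\le d$ if and only if $|p+1-N_\ell|<d$ for some $\ell\ge2$.

Let $\mathcal L$ be the $(p+1)$-dimensional space of affine functions on $\mathbb R^p$. For $x\in\mathcal X$, let $E_\ell(x)$ send $a\in\mathcal L$ to the $\ell$-jet of $a|_{\mathcal X}$ at $x$. In a chart, this is a Taylor polynomial in $\mathcal P_\ell$. The *inflection set* is
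$$\Sigma=\{x\in\mathcal X:\ \operatorname{rank}E_j(x)<\min(p+1,N_j)\}.$$
When $j=2$, it is the set where the second fundamental form, as a linear map into the normal space, does not have maximal rank. For a plane curve it is the zero set of the curvature.

### 3.3 Asymptotic Conditional Bias and Risk

**Theorem 1.** Fix $M$, $p$, $K$ and $k$. There is an open dense set $\mathcal E_k$ of embeddings such that the following hold for $\iota\in\mathcal E_k$, under the assumptions in Section 3.1.

(i) If $c>d$, then $\Sigma=\emptyset$. Whenever $\Sigma=\emptyset$,
$$MISE_k\lesssim_p h^{2jk}+\frac1{nh^d}.$$

(ii) Suppose that $\Sigma\ne\emptyset$. For every $m$ outside a closed hyperplane of $C^\infty(\mathcal X)$, which depends only on $\iota$, $K$ and $k$,
$$\sup_{x\in\mathcal X}|Bias[\widehat m_k(x)]|\asymp_p h^j,\qquad MISE_k\gtrsim_p h^{2j+c}+\frac1{nh^d}\ \ge\ n^{-\frac{2j+c}{2j+c+d}}.$$

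(iii) If $2j(k-1)>c$, then for every $m$,
$$MISE_k\lesssim_p h^{2j+c}+\frac1{nh^d}.$$
The rate in (ii) is therefore attained with $h=n^{-1/(2j+c+d)}$.

**Remark 1.** By Baire's theorem, a generic embedding lies in every $\mathcal E_k$, and a generic $m$ avoids all the hyperplanes. For such a pair there are two possibilities. If $\Sigma=\emptyset$, the attainable exponent tends to 1 as $k$ increases. If $\Sigma\ne\emptyset$, it stops at $(2j+c)/(2j+c+d)$. In the second case, when $d\le3$, the estimator $\widehat m_2$ already attains this exponent.

### 3.4 Occurrence of Saturation

**Theorem 2.** (i) If $c\le d$, then $\Sigma\ne\emptyset$ on an open set of embeddings that is dense in the $C^1$ topology.

(ii) We have $\Sigma\ne\emptyset$ for every nonconvex closed plane curve, and for every embedding in each of the following cases:

- (a) $M$ is nonorientable, $d$ is odd and $p=d(d+3)/2$;
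- (b) $M=\mathbb{RP}^2$ and $8\le p\le10$;
- (c) $M=\mathbb{CP}^2$ and $13\le p\le17$.

**Remark 2.** The manifolds in (b) and (c) are the sample spaces of axial data and of shapes of four planar landmarks. In cases (a)–(c), Theorem 1(ii) applies to all of $\mathcal E_k$.

Without genericity the limit can be lower, in every pair of dimensions.

**Theorem 3.** For all $1\le d<p$ there is a $C^\infty$ embedded $d$-sphere $\mathcal X\subset\mathbb R^p$ with the following property. For $m(x)=x_1^2$ and all $v,\mu,K,h,k$ satisfying the assumptions in Section 3.1,
$$MISE_k\gtrsim_p\frac1{(\log n)^2}\Big(h^4+\frac1{nh^d}\Big)\ \ge\ \frac{n^{-4/(d+4)}}{(\log n)^2}.$$

**Remark 3.** The rate $n^{-4/(d+4)}$ is the usual one for the unsharpened LL estimator. Hence no improvement of its exponent by a fixed number of DS steps can hold on all smooth manifolds.

## 4 Theoretical comparison

### 4.1 Curves and surfaces

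For curves, $j=p$ and $c=1$, so the limiting rate in Theorem 1(ii) is $n^{-(2p+1)/(2p+2)}$. Table 1 treats surfaces. The dependence on $p$ is not monotone.

Table 1: Limiting exponent for $d=2$ and $\Sigma\neq\emptyset$. A dash means that $\Sigma$ is generically empty.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $j$ | 2 | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 4 |
| $c$ | 3 | 2 | 1 | 2 | 3 | 2 | 1 | 2 | 4 |
| exponent | – | 3/4 | 5/7 | 3/4 | – | 4/5 | 7/9 | 4/5 | – |

The limiting rate is slower than $n^{-8/(d+8)}$ exactly when $2j+c<8$, that is, when $j=2$ and $c\le3$, or $j=3$ and $c=1$.

### 4.2 Case of a cubic curve

The numerical example in [9] is an arc of a cubic that ends at its inflection point. Consider instead a closed curve containing the graph $x_2=x_1^3$ on both sides of the origin, and let $m(x)=x_1^2$ near $\mathcal X$. Lemmas 3 and 5 and formula (10) below give constants $\gamma_1,\gamma_2>0$, depending on $K$, such that
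$$Bias[\widehat m_1(hs,h^3s^3)]=h^2\frac{\gamma_1}{1+\gamma_2s^2}+o_p(h^2).$$
The bias is a bump as narrow as the smoothing window. At the origin the limiting smoother is the plain kernel average, so
$$Bias[\widehat m_2(0)]=h^2\,\frac{\gamma_1}{\int K(u,0)\,du}\int\frac{\gamma_2u^2}{1+\gamma_2u^2}K(u,0)\,du+o_p(h^2).$$
The coefficient is positive. The $h^4$ expansion in Theorem 1 of [9] therefore does not hold at every point. Its proof inverts the limiting second moment matrix, called $A_3(x)$ there, which has rank $d<p$.

## 5 Conclusion

On a generic manifold with inflection points, we have found the best rate available from a fixed number of DS steps. The bound concerns this family of estimators. Gaussian kernel ridge regression, for example, reaches exponents arbitrarily close to 1 for smooth regression functions and bounded responses [8].

Our results do not cover kernels with unbounded support, bandwidths that depend on the data or the location, regularized fits, or a number of steps that grows with $n$.

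## 6 Proof

Constants $C$ do not depend on $n$, $h$ or $x$. We also write $K$ for the function on $\mathbb R^d$ with the same radial profile. Put $\delta_n=\{\log n/(nh^d)\}^{1/2}$, $\mathcal B(x,t)=\{y\in\mathcal X:\|y-x\|\le t\}$ and
$$\langle\phi,\psi\rangle_x=h^{-d}\int\phi(y)\psi(y)K\Big(\frac{y-x}h\Big)\mu(dy).$$
The fit is *stable at $x$*, with constant $C$, if $\|\cdot\|_x$ is a norm on $\mathcal L$ and
$$\sup_{\mathcal B(x,3h)}|a|\le C\|a\|_x\qquad(a\in\mathcal L).$$
Let $S\phi(x)$ be the value at $x$ of the $\langle\cdot,\cdot\rangle_x$-projection of $\phi$ on $\mathcal L$, and put $B=I-S$. By induction, $Bias[\widehat m_k]=-(I-\widehat S)^km$. Lemma 5 approximates this by $-B^km$.

For a finite-dimensional space $V$ of polynomials on $\mathbb R^d$, with a basis arranged in a column $e$, define
$$B_V\phi(s)=\phi(s)-e(s)^T\Gamma_V(s)^{-1}\int e(t)\phi(t)K(t-s)\,dt,\qquad \Gamma_V(s)=\int e(t)e(t)^TK(t-s)\,dt. \tag{2}$$

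We use two conditions on the embedding.

**(A)** At every point, $E_{j-1}$ is surjective and $E_{j+1}$ is injective.

**(B)** At every point of $\Sigma$, $E_j$ is transversal to the manifold of matrices of the same rank.

Condition (B) says that the Schur complement $Z$ of a maximal invertible submatrix of $E_j$ is a submersion at the point. Equivalently, the induced derivative $T_x\mathcal X\to\operatorname{Hom}(\ker E_j,\operatorname{coker}E_j)$ is surjective.

Let $\varphi$ be a chart with Jacobian $\mathcal J$. A *family of charts* is a smooth map $\Phi(z,u)$ such that each $\Phi(z,\cdot)$ is a chart with $\Phi(z,0)=\varphi(z)$. One example is $\varphi(z+u)$. A family identifies $E_\ell$ with a smooth matrix function $E_\ell(z):\mathcal L\to\mathcal P_\ell$.

Put $r=p+1-N_{j-1}$ and $r'=\dim\mathcal H_j$, so that $c=|r-r'|+1$. Under (A), for $z$ in a small closed ball, choose a smooth right inverse $R(z)$ of $E_{j-1}(z)$ and a smooth isomorphism $G(z):\mathbb R^r\to\ker E_{j-1}(z)$. Write
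$$E_{j+1}(z)G(z)b=H(z)b+H'(z)b,\qquad H(z)b\in\mathcal H_j,\quad H'(z)b\in\mathcal H_{j+1}.$$
Smooth row and column operations turn $E_j$ into $\operatorname{diag}(I,H)$. For a smooth function $\phi$, let $a_z[\phi]\in\mathcal L$ be the image under $R(z)$ of its Taylor polynomial of degree $j-1$. Then $\phi-a_z[\phi]$ has zero $(j-1)$-jet at $\varphi(z)$.

Fix a smooth metric on the jet bundle, and let $\sigma(x)$ be the smallest of the $\min(p+1,N_j)$ singular values of $E_j(x)$. The function $\sigma$ is Lipschitz, vanishes exactly on $\Sigma$, and is locally comparable to the smallest singular value of $H$.

Call $\varphi(z_0)\in\Sigma$ *simple* if the rank of $E_j$ falls by exactly one there. At such a point, normalize the chart so that $\mathcal J(z_0)^T\mathcal J(z_0)=I$, take $\Phi(z,u)=\varphi(z+u)$, and set
$$W=\operatorname{im}H(z_0),\qquad F=H'(z_0)\ker H(z_0),\qquad V=\mathcal P_{j-1}\oplus W\oplus F. \tag{3}$$
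By (A), $\dim W=\min(r,r')-1$ and $\dim F=r-\dim W$. Let $\mathcal G$ be the product of Grassmannians consisting of all pairs $W\subset\mathcal H_j$, $F\subset\mathcal H_{j+1}$ of these dimensions. A pair is *$k$-persistent* if $B_V^kq\not\equiv0$ for some $q\in\mathcal H_j$.

### 6.1 Proof of Theorem 1

*Step 1: generic geometry.* The rank of $E_\ell$ is one plus the rank of the $(N_\ell-1)\times p$ matrix of partial derivatives of $\iota$ of orders $1,\dots,\ell$. The $\ell$-jets for which this rank falls by $i\ge1$ form a submanifold of codimension $i(|p+1-N_\ell|+i)$.

Thom's transversality theorem [7, Chapter II] says that the smooth maps whose jet extension is transversal to a given submanifold of the jet space form a residual set. By (1), the codimension exceeds $d$ for $\ell=j+1$, and for $\ell=j-1$ if $j>2$. Also, $E_1$ is always surjective. So the set $\mathcal E_0$ of embeddings satisfying (A) and (B) is dense.

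This set is open. Indeed, cover $M$ by finitely many compact neighborhoods, on each of which either $E_j$ has maximal rank or a Schur complement $Z$ is a submersion. These properties imply (B), and they and (A) survive small perturbations.

Let $\iota\in\mathcal E_0$. Near a point of $\Sigma$, the entries of $Z$ are part of a coordinate system. Hence, if $\Sigma\ne\emptyset$, simple points exist and form a submanifold of codimension $c$. In particular $c\le d$. Moreover,
$$\mu\{\sigma\le t\}\le Ct^c\qquad(t>0). \tag{4}$$
To see this, transpose $Z$ if necessary so that it has $c-1$ more rows than columns. If $\sigma\le t$, some column lies within $Ct$ of the span of the others, and this span has codimension at least $c$. Fubini's theorem and compactness give (4).

*Step 2: the set $\mathcal E_k$.* Let $\mathcal E_k$ consist of the $\iota\in\mathcal E_0$ for which either $\Sigma=\emptyset$ or some simple point has a $k$-persistent pair. Under a small perturbation, a simple point persists nearby by (B), and its pair changes little. By Lemma 4(i), $\mathcal E_k$ is open.

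To prove density, let $x_0=\varphi(z_0)$ be a simple point. Choose a basis $a_1,\dots,a_r$ of $\ker E_{j-1}(x_0)$ whose leading Taylor terms $g_1,\dots,g_r$ form bases of $W$ and $F$. Complete it to an affine coordinate system $a_1,\dots,a_p$ of $\mathbb R^p$. By Lemma 4(i), there are forms $g_i'$ arbitrarily close to $g_i$, of the same degrees, that span a $k$-persistent pair. For $i\le r$, add $(g_i'-g_i)(z-z_0)$, multiplied by a fixed cutoff equal to 1 near $z_0$, to the coordinate $a_i\circ\varphi$. The $(j-1)$-jet at $z_0$ is unchanged, and the new embedding has the required pair. Thus $\mathcal E_k$ is dense.

*Step 3: upper bounds.* By Lemma 1 and the approximations $a_z[m]$, Lemma 5 applies with $D=\mathcal X$ and $\ell=j$. For every fixed $N$,
$$h^{2j}\delta_n^2=o\Big(h^N+\frac1{nh^d}\Big). \tag{5}$$
Indeed, if $h\le1/\log n$, then $h^{2j}\log n\le1/\log n$. Otherwise $\delta_n^2h^{-N}\le(\log n)^{1+d+N}/n$. The error in Lemma 5 is therefore negligible in all the assertions, and it remains to bound $B^km$.

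Lemma 2 gives
$$|B^km(x)|\le Ch^j\Big(\frac h{h+\sigma(x)}\Big)^{j(k-1)}.$$
This proves the upper bound on the bias in (ii). If $\Sigma=\emptyset$, then $\sigma$ is bounded below, which proves (i). If $2j(k-1)>c$, a dyadic decomposition and (4) give
$$\int(B^km)^2d\mu\le Ch^{2j}\sum_{i\ge0}2^{-2j(k-1)i}(2^ih)^c\le Ch^{2j+c}.$$
This proves (iii).

*Step 4: lower bounds.* Let $\varphi(z_0)$ be a simple point with a $k$-persistent pair. Take any sequences $h_i\to0$ and $z_i\to z_0$ with $\varphi(z_i)\in\Sigma$. In the expansion (6) of Lemma 1, at $z=z_i$ and $h=h_i$, make three kinds of choices:

- $b=0$, with $Q$ in a basis of $\mathcal P_{j-1}$;
- $Q=0$, with $b$ in a basis of a complement of $\ker H(z_0)$;
- $Q=0$ and $b=b_i/h_i$, with $b_i$ in a basis of $\ker H(z_i)$ that converges to a basis of $\ker H(z_0)$.

The last choice is possible because $H$ has constant rank on $\Sigma$ near $z_0$. The resulting functions converge locally uniformly to a basis of the space $V$ in (3). Also,
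$$h_i^{-j}(m-a_{z_i}[m])(\varphi(z_i+h_is))\to q_m(s)$$
locally uniformly, where $q_m\in\mathcal H_j$ is the Taylor term of degree $j$ of $m-a_{z_0}[m]$. By Lemma 3,
$$h_i^{-j}B^km(\varphi(z_i+h_is))\to B_V^kq_m(s)$$
locally uniformly in $s$.

The map $m\mapsto q_m$ is linear, continuous and onto $\mathcal H_j$. By persistence, there is $s_0$ such that $m\mapsto B_V^kq_m(s_0)$ is a nonzero continuous linear functional. Let $m$ lie outside its kernel. Since the sequences were arbitrary, there is $\epsilon>0$ such that
$$|B^km(\varphi(z+hs))|\ge\epsilon h^j$$
whenever $h\le\epsilon$, $\varphi(z)\in\Sigma$, $\|z-z_0\|\le\epsilon$ and $\|s-s_0\|\le\epsilon$. The points $z+hs$ fill a translate of the $\epsilon h$-neighborhood of a fixed submanifold of codimension $c$. Their image has $\mu$-measure at least $h^c/C$, so $\int(B^km)^2d\mu\ge h^{2j+c}/C$. Lemma 5 and (5) complete the proof of (ii). □

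### 6.2 Proof of Theorem 2

(i) If $r\le r'$, let $W$ be spanned by the monomials of degree $j$ other than $u_1^j,\dots,u_c^j$, and let $F$ be spanned by $u_1^{j+1}+\dots+u_c^{j+1}$. If $r>r'$, let $W$ be spanned by the monomials other than $u_1^j$, and let $F$ be spanned by $u_1^ju_i$, $1\le i\le c$. In both cases the map
$$\mathbb R^d\to\operatorname{Hom}(F,\mathcal H_j/W),\qquad s\mapsto(g\mapsto\partial_sg\bmod W),$$
is surjective. Denote the spanning forms of $W$ and $F$ by $g_1,\dots,g_r$.

Take any $\iota\in\mathcal E_0$ and any point $x_0=\varphi(0)$. Complete a basis $a_1,\dots,a_r$ of $\ker E_{j-1}(x_0)$ to affine coordinates. For $i\le r$, add $\chi(z/\epsilon)\{g_i-E_{j+1}(x_0)a_i\}(z)$ to $a_i\circ\varphi$, where $\chi$ is a cutoff equal to 1 near 0. Since $j\ge2$, this change is $O(\epsilon)$ in $C^1$, so it gives an embedding for small $\epsilon$.

For the new embedding, $\ker E_j(x_0)\cong F$ and $\operatorname{coker}E_j(x_0)\cong\mathcal H_j/W$, and the induced derivative is the map displayed above. Thus $x_0$ is a transversal inflection point. Having such a point is an open condition.

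(ii) A simple closed plane curve with nowhere vanishing curvature is convex. For the other cases we use the obstruction method of [6] and [14], with the splitting principle and the Stiefel–Whitney classes $w$ of projective spaces [11].

The bundle of $j$-jets is $J^j\cong\bigoplus_{\ell\le j}\operatorname{Sym}^\ell TM$. Suppose that $\Sigma=\emptyset$. Then $E_j$ is a map of maximal rank from a trivial bundle to $J^j$, with a cokernel or kernel of rank $c-1$. Hence $w(J^j)$ vanishes in degrees at least $c$ if $p+1\le N_j$. The same holds for $w(J^j)^{-1}$ if $p+1\ge N_j$. We contradict this in each case.

In (a), $j=2$ and $c=1$, but $\det J^2=(\det TM)^{\otimes(d+2)}$ is nontrivial.

In (b), $j=3$ and $c\le2$. Let $\zeta$ generate $H^1(M;\mathbb Z_2)$, so that $w(TM)=(1+\zeta)^3$. Splitting into real lines gives $w(\operatorname{Sym}^2TM)=1+\zeta$ and $w(\operatorname{Sym}^3TM)=w(TM)^2$. Thus $w(J^3)=(1+\zeta)^{10}=1+\zeta^2$. This class is its own inverse and is nonzero in degree 2.

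In (c), $j=2$ and $c=|p-14|+1$. Let $\zeta$ generate $H^2(M;\mathbb Z_2)$, so that $w(TM)=(1+\zeta)^3$. Splitting into complex lines gives $w(\operatorname{Sym}^2TM)=(1+\zeta)^2$. Thus $w(J^2)=(1+\zeta)^5=1+\zeta$, which excludes $p=13$. The inverse $1+\zeta+\zeta^2$ is nonzero in degree 4, which excludes $14\le p\le17$. □

### 6.3 Proof of Theorem 3

Appending zero coordinates does not change the estimators, so let $p=d+1$. Take $\chi\in C_c^\infty((-2,2))$ with $\chi(t)=t^3$ on $[-1,1]$. Inside $(1/(i+1),1/i)$ place $L_i=\lfloor2^{i-2}/\{i(i+1)\}\rfloor$ disjoint open intervals of length $2^{2-i}$, with midpoints $t_{il}$. Put
$$g(t)=\sum_{i\ge1}\sum_{l\le L_i}2^{-i^2}\chi(2^i(t-t_{il})).$$
The series converges in every $C^\ell$ norm, and $g'(0)=0$. Take a smooth convex body whose boundary contains $[-2,3]^d\times\{0\}$. Let $\mathcal X$ be the image of that boundary under the diffeomorphism $(z,y)\mapsto(z,y+g(z_1))$. Then $\varphi(z)=(z,g(z_1))$ is a chart.

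Let $V=\mathcal P_1\oplus\mathbb Ru_1^3$ and $q=u_1^2$. By Lemma 4(ii), $B_V^kq(s_0)\ne0$ for some $s_0$. Put $T=\|s_0\|+4k+5$, and for small $h$ choose $i$ with $Th\le2^{-i}<2Th$.

Let $z\in\{t_{il}\}\times[0,1]^{d-1}$. On $\|s\|\le T$, the last coordinate of $\varphi(z+hs)$ is a nonzero multiple of $s_1^3$. Hence $\mathcal L$ pulls back to exactly $V$, and $m$ pulls back to $h^2q$ plus an affine function. As $h\to0$, every limit point of these $z$ has first coordinate 0, and there $\mathcal J^T\mathcal J=I$.

Lemma 3 therefore applies along a subsequence of any sequence of such $z$, so its conclusions hold uniformly in $z$. For some $\epsilon\in(0,1)$, we obtain $|B^km|\ge\epsilon h^2$ on the set $D$ of all points $\varphi(z+hs)$ with $\|s-s_0\|\le\epsilon$. The fit is uniformly stable within distance $kh$ of $D$.

The set $D$ contains $L_i$ disjoint slabs of width $2\epsilon h$, so
$$\mu(D)\ge hL_i/C\ge1/(Ci^2)\ge1/\{C(\log n)^2\}.$$
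By Lemma 5 with $\ell=2$, squared bias plus variance is $\gtrsim_ph^4+1/(nh^d)$ uniformly on $D$. Integrating over $D$ proves the theorem. □

## SUPPLEMENTARY MATERIAL

The notation is that of Section 6.

**Lemma 1.** Assume (A), and fix a family of charts and $T\ge3$. For $Q\in\mathcal P_{j-1}$ and $b\in\mathbb R^r$, put
$$a=R(z)[Q(\cdot/h)]+h^{-j}G(z)b,\qquad \Psi_z(Q,b)(u)=a(\Phi(z,hu)).$$
For small $h$ and $\|u\|\le T$,
$$\Psi_z(Q,b)=Q+H(z)b+hH'(z)b+h\,\xi_1Q+h^2\xi_2b, \tag{6}$$
where the linear maps $\xi_1,\xi_2$ are smooth in $(z,h,u)$ up to $h=0$. Furthermore, at $x=\varphi(z)$,
$$\|a\|_x\asymp|Q|+|H(z)b|+h|b|. \tag{7}$$
The fit is stable on all of $\mathcal X$, with one constant for all small $h$.

*Proof.* The function $R(z)[u^\alpha]\circ\Phi(z,\cdot)$ agrees with $u^\alpha$ through order $j-1$. After rescaling, its remainder carries the factor $h^{j-|\alpha|}$, with $j-|\alpha|\ge1$. Expanding $G(z)b$ through order $j+1$ gives the other terms of (6).

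Injectivity of $E_{j+1}$ gives $|b|\le C(|Hb|+|H'b|)$. The polynomial $Q+Hb+hH'b$ therefore has norm comparable to the right side of (7), and the remainder is $O(h)$ times that quantity. All norms on $\mathcal P_{j+1}$ are equivalent, $K$ is positive near 0, and $\mathcal B(x,3h)$ corresponds to a bounded set of $u$. This gives (7) and stability, since $(Q,b)\mapsto a$ is a bijection onto $\mathcal L$. Finitely many charts cover $\mathcal X$. □

**Lemma 2.** Assume (A) and put $\rho=h+\sigma$. For all $k\ge1$, $\ell\ge0$ and small $h$, the derivatives of order $\ell$ in a fixed finite atlas satisfy
$$|\nabla^\ell B^km(x)|\le C_{k,\ell}\,h^{jk}\rho(x)^{-j(k-1)-\ell}.$$

*Proof.* We first choose charts that preserve distance from their centers, as in the Morse lemma [12]. Write $\varphi(z+t)-\varphi(z)=\bar{\mathcal J}t$, where $\bar{\mathcal J}=\int_0^1\mathcal J(z+\theta t)\,d\theta$. The map $t\mapsto u=(\bar{\mathcal J}^T\bar{\mathcal J})^{1/2}t$ is a local diffeomorphism depending smoothly on $z$. Its inverse gives a family with $\|\Phi(z,u)-\varphi(z)\|=\|u\|$.

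Let $f(z,\cdot)$ be the density of $\mu$ in the chart $\Phi(z,\cdot)$. Then
$$S\phi(\varphi(z))=\int K(u)\,w(z,u)\,\phi(\Phi(z,hu))\,du,\qquad w(z,u)=f(z,hu)\,e(z,0)^T\Gamma(z)^{-1}e(z,u).$$
Here $e(z,\cdot)$ is any basis of the range of $\Psi_z$, and $\Gamma(z)$ is its Gram matrix for the weight $K(u)f(z,hu)$. The function $w$ does not depend on the basis. We claim that
$$|\partial_z^\alpha w(z,u)|\le C_\alpha\,\rho(\varphi(z))^{-|\alpha|}\qquad(\|u\|\le1). \tag{8}$$

Fix $z_0$ and a basis with $\Gamma(z_0)=I$. Put $H_0=H(z_0)$, and let $\sigma_0$ be its smallest singular value, so that $\rho\asymp h+\sigma_0$ at this point. By (7), each basis element $\Psi_{z_0}(Q,b)$ satisfies $|Q|+|H_0b|+h|b|\le C$. We extend it to nearby $z$ in one of two ways.

If $r\le r'$ or $\sigma_0\le h$, then $|b|\le C/\rho$. Keep $(Q,b)$ constant. By (6), all $z$-derivatives of positive order are $O(1/\rho)$.

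If $r>r'$ and $\sigma_0>h$, let $H_0^+$ be the right inverse of $H_0$ of norm $1/\sigma_0$. Keep $Q$ constant and put
$$b(z)=\{I+H_0^+(H(z)-H_0)\}^{-1}b.$$
Then $H(z)b(z)=H_0b$ is constant, and $|\partial^\alpha b(z_0)|\le C\sigma_0^{-|\alpha|}|b|$. Every other occurrence of $b$ in (6) carries a factor $h$, and $h|b|\le C$.

In both cases $|\partial_z^\alpha e(z_0,u)|\le C\rho^{-|\alpha|}$. Since $\Gamma(z_0)=I$, Leibniz's rule gives the same bounds for $\Gamma$, $\Gamma^{-1}$ and $w$. This proves (8).

Since $S$ reproduces $\mathcal L$,
$$B\phi(\varphi(z))=-\int K(u)\,w(z,u)\,(\phi-a_z[\phi])(\Phi(z,hu))\,du.$$
By Taylor's formula with integral remainder, a $z$-derivative of order $i$ of the last factor is at most $Ch^j\|\phi\|_{C^{j+i}(\mathcal B(x,h))}$, where $x=\varphi(z)$. Hence
$$|\nabla^\ell B\phi(x)|\le Ch^j\sum_{i=0}^\ell\rho(x)^{-(\ell-i)}\|\phi\|_{C^{j+i}(\mathcal B(x,h))}.$$
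The function $\rho$ is bounded, so $\phi=m$ gives the case $k=1$. Because $\sigma$ is Lipschitz, $\rho(y)\asymp\rho(x)$ on $\mathcal B(x,h)$. Taking $\phi=B^km$ gives the induction step. □

**Lemma 3.** Let $\mathcal J(z_0)^T\mathcal J(z_0)=I$, $z_i\to z_0$, $h_i\to0$ and $T>4k$. Put $\psi_i(s)=\varphi(z_i+h_is)$. Suppose that there are bases $e_i$ of $\mathcal L$ and functions $a_i\in\mathcal L$ such that, uniformly on $\|s\|\le T$, $e_i\circ\psi_i$ converges to a basis of a polynomial space $V$ and $h_i^{-\ell}(m-a_i)\circ\psi_i\to q$. Then, with bandwidth $h_i$:

- the fit is stable at $\psi_i(s)$ for $\|s\|\le T-4$, with one constant for all large $i$;
- $h_i^{-\ell}(B^km)\circ\psi_i\to B_V^kq$ uniformly on $\|s\|\le T-4k$.

*Proof.* Uniformly on bounded sets, $\|\psi_i(t)-\psi_i(s)\|/h_i\to\|t-s\|$, and the density of $\mu$ in the chart $\varphi$, evaluated at $z_i+h_it$, tends to a constant $f_0>0$. Since $\mathcal X$ is embedded, $\mathcal B(\psi_i(s),3h_i)\subset\psi_i(\{t:\|t-s\|\le4\})$ for large $i$.

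The Gram matrix of $e_i$ at $\psi_i(s)$ thus converges uniformly to the positive definite matrix $f_0\Gamma_V(s)$. This gives stability. Formula (2) now shows that if $\phi_i\circ\psi_i\to\phi$ uniformly on $\|s\|\le T'\le T$, then $(B\phi_i)\circ\psi_i\to B_V\phi$ uniformly on $\|s\|\le T'-4$. Apply this $k$ times, using $Ba_i=0$. □

**Lemma 4.** Let $k\ge1$.

(i) If $c\le d$, the $k$-persistent pairs are open and dense in $\mathcal G$.

(ii) For $V=\mathcal P_1\oplus\mathbb Ru_1^3$, in any dimension, $B_V^k(u_1^2)\not\equiv0$.

*Proof.* Fix $q$ and $s$. By (2), $B_V^kq(s)$ is a finite sum of integrals over compact sets. Apart from the kernel factors, the integrands are jointly real analytic in $(W,F)$ and the integration variables. Thus $B_V^kq(s)$ is real analytic on the connected manifold $\mathcal G$. For (i), it is therefore enough to find one persistent pair.

*Reduction to one variable.* Let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathbb R^d$ with weight $K$. We use pairs of the form
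$$F=F_0\oplus\mathbb Ru_1^{j+1},\qquad u_1^j\notin W,\qquad \partial_iF_0\subset W\quad(1\le i\le d). \tag{9}$$
The space $V_0=\mathcal P_{j-1}\oplus W\oplus F_0$ is invariant under translations and under $u\mapsto-u$. Let $\Pi$ be the projection on $V_0$, and put $\pi_\ell=u_1^\ell-\Pi u_1^\ell$. Then $\pi_\ell$ has the parity of $\ell$ and vanishes for $\ell<j$. The polynomials $\pi_j$ and $\pi_{j+1}$ are nonzero and orthogonal.

The translate of $V$ by $s$ is the orthogonal sum of $V_0$ and the line spanned by $g_t=(j+1)t\pi_j+\pi_{j+1}$, where $t=s_1$. So $B_V$ preserves functions of the first coordinate, and $B_V\phi(t)=\Lambda_t[\phi(t+u_1)]$, where
$$\Lambda_t[\psi]=(\psi-\Pi\psi)(0)-\frac{g_t(0)\langle\psi,g_t\rangle}{(j+1)^2\|\pi_j\|^2t^2+\|\pi_{j+1}\|^2}.$$
This functional is rational in $t$ and bounded as $|t|\to\infty$. Its moments $\lambda_\ell(t)=\Lambda_t[u_1^\ell]$ vanish for $\ell<j$. Since $\Lambda_t[g_t]=0$, they satisfy $\lambda_{j+1}=-(j+1)t\lambda_j$.

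Suppose that $\phi(t)=t^\kappa\omega(1/t)$ for large $t$, where $\kappa$ is an integer and $\omega$ is holomorphic near 0. Since $K$ has compact support, $B_V\phi$ has a representation of the same kind. Taylor's formula gives, for any $N$,
$$B_V\phi(t)=\sum_{\ell<N}\lambda_\ell(t)\frac{\phi^{(\ell)}(t)}{\ell!}+O(t^{\kappa-N}).$$
We start from $\phi=t^j$ and show that the leading coefficient at infinity stays nonzero.

*A preliminary fact.* For $g\in\mathcal H_\ell$, let $g^\perp$ be its residual after projection on $\mathcal P_{\ell-1}$, and put $(g,g')=\langle g^\perp,g'^\perp\rangle$. Let $\ell$ be even. The functional $g\mapsto g^\perp(0)$ is invariant under the orthogonal group, so it equals $\theta_\ell\,(g,\|u\|^\ell)$ for a constant $\theta_\ell$.

Now $(\|u\|^\ell)^\perp$ is an orthogonal polynomial in the variable $\|u\|^2\in[0,1]$, so its zeros in that variable lie in $(0,1)$. Hence $\theta_\ell\ne0$. The average of $u_1^\ell$ over the orthogonal group is a positive multiple of $\|u\|^\ell$, so $(u_1^\ell)^\perp(0)\ne0$ as well.

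*Odd $j$.* Here $\pi_j(0)=0$, so $\lambda_{j+1}(t)\to\pi_{j+1}(0)$. Therefore
$$B_V\phi(t)=\omega(0)\,\pi_{j+1}(0)\binom\kappa j\frac{\kappa-j-1}{j+1}\,t^{\kappa-j-1}+O(t^{\kappa-j-2}).$$
The successive exponents are $j$ and then negative integers. For these, $\binom\kappa j(\kappa-j-1)\ne0$. It remains to arrange that $\pi_{j+1}(0)\ne0$.

If $\dim F=1$, take $F_0=0$ and any $W$ of the right dimension that omits $u_1^j$. Otherwise $\dim F=c\le d$ and $W$ is a hyperplane. Let $F_0$ be spanned by the harmonic forms $\operatorname{Re}(u_1+\sqrt{-1}\,u_i)^{j+1}$, $2\le i\le c$. Let $W$ contain all harmonic forms of degree $j$ but not $u_1^j$. Then (9) holds. The elements of $F_0$ are orthogonal to $\mathcal P_j$ and vanish at 0, and those of $W$ are odd. In both cases, $\pi_{j+1}(0)=(u_1^{j+1})^\perp(0)\ne0$.

*Even $j$.* Here $\pi_{j+1}(0)=0$, and
$$\lambda_j(t)=\frac{\pi_j(0)\|\pi_{j+1}\|^2}{(j+1)^2\|\pi_j\|^2t^2+\|\pi_{j+1}\|^2}=\frac\eta{t^2}+O(t^{-4}),\qquad \eta=\frac{\pi_j(0)\|\pi_{j+1}\|^2}{(j+1)^2\|\pi_j\|^2}. \tag{10}$$
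Also $\lambda_{j+2}(t)\to\tau$, where $\tau$ is the value at 0 of the residual of $u_1^{j+2}$ after projection on $V_0+\mathbb Ru_1^j$. Therefore
$$B_V\phi(t)=\omega(0)\binom\kappa j(\kappa-j-1)\Big\{\frac{\tau(\kappa-j)}{(j+1)(j+2)}-\eta\Big\}t^{\kappa-j-2}+O(t^{\kappa-j-3}).$$
The successive exponents are $\kappa=j-i(j+2)$. It remains to arrange that
$$(j+1)\eta+i\tau\ne0\qquad(i=0,1,2,\dots). \tag{11}$$

Suppose first that $d=1$, or that $V$ is the space in (ii), for which we take $j=2$ and $V_0=\mathcal P_1$ in the computation above. Then $\pi_j$ and $\pi_{j+1}$ are monic orthogonal polynomials for the marginal of $K$ in $u_1$, and $\tau$ is the value at 0 of the next one. The three-term recurrence gives
$$\tau=-\pi_j(0)\frac{\|\pi_{j+1}\|^2}{\|\pi_j\|^2}=-(j+1)^2\eta.$$
Since $\pi_j(0)\ne0$, the left side of (11) is $(j+1)\eta\{1-i(j+1)\}\ne0$. This proves (ii) and the case $d=1$.

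Now let $d\ge2$. Let $F_0$ and $W_0$ be spanned by $(u_1+u_i)^{j+1}$ and $(u_1+u_i)^j$ respectively, for $2\le i\le\dim F$. Differentiation in the direction $(1,-1,\dots,-1)$ annihilates $W_0$ and sends $u_1^j$ and $\|u\|^j$ to independent forms. So $u_1^j$ and $\|u\|^j$ are independent modulo $W_0$.

Choose $W'\subset\mathcal H_j$ of dimension $\min(r,r')$ containing $W_0$, $u_1^j$ and $\|u\|^j$. If $r\ge r'$, take $W'=\mathcal H_j$. If $r<r'$, the choice is possible because $W_0=0$ and $r=r'-c+1\ge(2d-1)-d+1\ge2$.

Using the inner product $(\cdot,\cdot)$, take $\nu\in W'$ orthogonal to $W_0$ with $(\nu,u_1^j)\ne0$. Let $W$ be its orthogonal complement in $W'$. Then (9) holds, and
$$\pi_j=\frac{(\nu,u_1^j)}{(\nu,\nu)}\,\nu^\perp,\qquad \frac{\pi_j(0)}{\|\pi_j\|^2}=\theta_j\frac{(\nu,\|u\|^j)}{(\nu,u_1^j)}.$$
By the independence just proved, the last ratio takes every real value as $\nu$ varies. The polynomial $\pi_{j+1}$ depends only on the odd part of $V_0$, and $\tau$ only on $\mathcal P_{j-1}+W'+F_0$. Neither depends on $\nu$. Thus $\eta$ takes every real value while $\tau$ stays fixed, and some $\nu$ satisfies (11). □

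**Lemma 5.** Let $D=D_n\subset\mathcal X$ be nonrandom and closed. Suppose that, at all points $x$ within distance $kh$ of $D$, the fit is stable and
$$\inf_{a\in\mathcal L}\ \sup_{\mathcal B(x,3h)}|m-a|\le Ch^\ell,$$
with constants independent of $x$ and $n$. Then, uniformly in $x\in D$,
$$|Bias[\widehat m_k(x)]+B^km(x)|\lesssim_ph^\ell\delta_n,\qquad Var[\widehat m_k(x)]\asymp_p\frac1{nh^d}.$$

*Proof.* For a nonrandom function $g$ with $|g|\le1$, put
$$\Delta_g(x)=\frac1{nh^d}\sum_{i=1}^ng(X_i)K\Big(\frac{X_i-x}h\Big)-\langle g,1\rangle_x.$$
By Bernstein's inequality, $|\Delta_g(x)|\le C\delta_n$ except with probability $n^{-N}$, where $N$ can be made arbitrarily large by increasing $C$. The function $\Delta_g$ has Lipschitz constant $O(h^{-d-1})=O(n^2)$. A net of mesh $n^{-3}$ gives $\sup_x|\Delta_g(x)|\lesssim_p\delta_n$, simultaneously for any polynomial number of functions $g$. Similarly, with probability tending to one, every ball $\mathcal B(x,kh)$ contains at most $Cnh^d$ observations. We work on these events.

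Let $D^i$ be the set of points of $\mathcal X$ within distance $ih$ of $D$. Cover $D^{k-1}$ by $O(h^{-d})$ balls $\mathcal B(x_l,h)$ with centers in $D^{k-1}$. For each ball take a basis $e$ of $\mathcal L$ that is orthonormal for $\langle\cdot,\cdot\rangle_{x_l}$. By stability, $e$ is bounded on $\mathcal B(x_l,3h)$, and $\|a\|_x\asymp\|a\|_{x_l}$ for $a\in\mathcal L$ and $x\in\mathcal B(x_l,h)\cap D^{k-1}$.

At these $x$, the Gram matrix of $e$ and its inverse are bounded, and the empirical Gram matrix differs from it by $O(\delta_n)$. Consequently, on $D^{k-1}$:

- $\widehat S$ reproduces $\mathcal L$;
- its weights are $O(1/(nh^d))$ and vanish outside $\mathcal B(x,h)$, so their absolute sum is bounded;
- $|(\widehat S-S)\phi|\le C\delta_n\sup|\phi|$ for any polynomial number of prescribed nonrandom functions $\phi$.

Subtracting an affine approximation of $m$ on each $\mathcal B(x_l,3h)$ gives $|Bm|\le Ch^\ell$ and $|(\widehat S-S)m|\le Ch^\ell\delta_n$ on $D^{k-1}$. It follows that $|B^im|\le Ch^\ell$ on $D^{k-i}$ for $1\le i\le k$. With $\widehat B=I-\widehat S$, we have
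$$\widehat B^{i+1}m-B^{i+1}m=\widehat B(\widehat B^im-B^im)-(\widehat S-S)B^im.$$
Induction gives $|\widehat B^im-B^im|\le Ch^\ell\delta_n$ on $D^{k-i}$. This proves the assertion about the bias.

Finally, write $\widehat m_k(x)=\sum_i\omega_i(x)Y_i$ and follow the weights through the recursion, as in [13]. For $x\in D$, induction gives $\sum_i\omega_i(x)=1$ and $|\omega_i(x)|\le C/(nh^d)$, with $\omega_i(x)=0$ unless $X_i\in\mathcal B(x,kh)$. At most $Cnh^d$ weights are nonzero. Hence $\sum_i\omega_i(x)^2\le C/(nh^d)$, and the Cauchy–Schwarz inequality gives $\sum_i\omega_i(x)^2\ge1/(Cnh^d)$. Assumption 2 completes the proof. □
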